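# On Exact Sampling of Determinantal Point Processes under Any Number of Partition Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A Partition-DPP selects $k$ out of $m$ items, with a prescribed number from each of $p$ parts, and with probability proportional to a principal minor of a positive semidefinite kernel. Kathuria and Deshpande sampled it exactly in time exponential in $p$, and asked for time polynomial in $m$, $k$ and $p$. Recent work on counting common bases of two matroids handles every $p$. It does so approximately, in time that is a large power of $m$ and depends on the numerical range of the kernel.

We give an exact sampler for every $p$ that uses $\tilde O(mk^2+k^7)$ arithmetic operations in expectation, whatever the entries of the kernel. Each further independent sample costs $\tilde O(k^6)$. The sampler reads $\tilde O(mk+k^6)$ kernel entries, and we show that $\Omega(mk)$ are necessary. The same method samples exactly under an arbitrary matroid constraint in $\tilde O(m^7)$ expected operations.

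## 1 Introduction

A good summary of a data set avoids redundant items and gives each category its share. Determinantal point processes (DPPs) address the first requirement. Given an $m\times m$ positive semidefinite kernel $K$, they weigh a subset $S$ by $\det(K_{S,S})$, the squared volume spanned by its feature vectors. Partition constraints address the second, by fixing how many items come from each category.

The optimization problem asks for the feasible subset of largest determinant. It is NP-hard, and approximation algorithms use convex programming [20] or exchanges along cycles [5].

The sampling problem asks for a feasible subset with probability proportional to its determinant. For $p$ parts, $k$ selected items and $n$ features, Kathuria and Deshpande [18] gave an exact algorithm with stated running time $O(m^{p+4}nk/p^p)$. It computes partition functions by interpolation. Celis et al. [6] extended this approach to budget constraints. They also showed that the partition function for unbounded $p$ encodes mixed discriminants, which are #P-hard. Later approximate samplers needed constant $p$ [1] or a condition on the data [7].

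The approximate problem was settled in 2026. OpenAI [21] and Chen and Liu [9] gave approximation schemes for counting common bases of two matroids, and [9] covers DPPs under any matroid constraint. Its unoptimized bound for relative error $\xi$ is $\tilde O(m^{11}(m+\log\mathcal R)^2/\xi^2)$ operations [9, Theorem 1.6]. Here $\mathcal R$ is the ratio of the largest to the smallest nonzero $k\times k$ principal minor. Much faster schemes are known for the special case of the permanent [8, 10]. The reduction of Göbel, Liu, Manurangsi and Pappik [15] offers a route from approximate to exact sampling, but it retains the dependence on $m$ and $\mathcal R$. Without partition constraints, in contrast, exact DPP samples can be drawn after preprocessing in time essentially independent of $m$ [13].

This paper obtains such a guarantee under partition constraints. **For every kernel and every number of parts, we sample exactly in $\tilde O(mk^2+k^7)$ expected operations, and draw each further sample in $\tilde O(k^6)$** (Theorem 3.7). When feature vectors are given instead of the kernel, the cost is $\tilde O(mnk+nk^6)$. Up to logarithms, this is at most the bound of [18] for a single part. For $m\ge k^5$, the number of kernel entries read is optimal up to logarithms (Theorem 3.10). We also show that the #P-hardness barrier raised in [18] for general matroids does not prevent exact sampling in expected polynomial time (Theorem 3.9).

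It helps to see why the obvious Markov chain fails. Take two parts, each a copy of the standard basis of $\mathbb R^2$, and ask for one item from each. The two sets of positive probability are disjoint, so single swaps cannot connect them. Our chain deletes an item and then repeatedly inserts a new one, evicting another whenever the insertion lands in the wrong place. Its spectral gap is at least $1/k$, however the insertions are weighted. The weights must be learned, but mistakes in learning them affect only the running time.

Several ingredients come from earlier work.

1. The chain resembles random-walk cuckoo hashing and the alternating walk of [16]. Learning weights while annealing is due to Jerrum, Sinclair and Vigoda [17].
2. Lemma A.2 adapts the transport argument of [21], as we recall it, which fixes one coordinate at a time and pays for a flow with a Lorentzian quadratic form. Our version treats a whole slot at once, which removes $m$ from the gap. A Poincaré inequality uniform in the weights, for a different chain, is central to [9].
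3. The correction to exactness is that of [15], and the initial tuple is found by cycle exchanges in the manner of [5].
4. The preprocessing follows online row sampling [12] and ridge leverage sampling [19], with a different potential. The lower bound uses clustering instances in the spirit of [14].

## 2 Setup and basic definitions

Write $K=AA^T$, where $A$ has rows $a_1,\dots,a_m$ and $m\ge2$. Our algorithms access only entries of $K$. For a tuple $\tau$ of items, $d_\tau(e)$ is the squared distance of $a_e$ from the span of the rows in $\tau$. Appending $e$ to $\tau$ multiplies the principal minor by $d_\tau(e)$.

As in [18], we count operations on real numbers. An arithmetic operation, a comparison, a kernel query and a coin flip with a computed bias each cost one unit. The notation $\tilde O$ hides only powers of $\log m$.

**Definition 2.1 (Partition-DPP [18]).** Given $[m]=\mathcal P_1\uplus\dots\uplus\mathcal P_p$ and quotas $k_1,\dots,k_p$ with sum $k$, the Partition-DPP gives probability proportional to $\det(K_{S,S})$ to each $S$ with $|S\cap\mathcal P_i|=k_i$ for all $i$. The sum of these determinants is its *partition function*, which we assume is nonzero.

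We discard parts with quota zero, so $p\le k$. We create $k$ *slots* with item sets $E_1,\dots,E_k$, where $\mathcal P_i$ occurs $k_i$ times in this list.

A *weight* is a symmetric function $\mu:[m]^k\to\mathbb R_{\ge0}$ that vanishes on tuples with a repeated item. The main example is $\mu(x)=\det(K_{x,x})$. We extend $\mu$ multilinearly to vectors in $\mathbb R^m$, identifying an item $e$ with its indicator $\mathbf 1_e$. Its generating polynomial is $F(v)=\mu(v,\dots,v)/k!$. We call $\mu$ *Lorentzian* if $F$ is a nonzero Lorentzian polynomial in the sense of [4]. Only the following facts are needed.

**Theorem 2.2 ([2, 3, 4]).** *The polynomial $\sum_{|S|=k}\det(K_{S,S})\prod_{e\in S}v_e$ is Lorentzian. So are basis generating polynomials of matroids and products of Lorentzian polynomials. A Lorentzian weight satisfies:*

* *(L1) $\log F$ is concave on the nonnegative orthant.*
* *(L2) For $v_3,\dots,v_k\ge0$, the form $B=\mu(\cdot,\cdot,v_3,\dots,v_k)$ has at most one positive eigenvalue.*

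By (L2), whenever $B(w,w)>0$,
$$B(h,h)B(w,w)\le B(h,w)^2\qquad\text{for all }h\in\mathbb R^m.\tag{1}$$

We also use the greedy algorithm, which repeatedly picks the row farthest from the span of those already picked. In $r$ steps it finds an $r$-set whose minor is at least $(r!)^{-2}$ times the maximum [11]. Pivoted elimination implements it with $O(mr^2)$ operations and $O(mr)$ kernel queries.

**Definition 2.3 (Slot distribution).** For nonnegative vectors $u_1,\dots,u_k$ with $Z=\mu(u_1,\dots,u_k)>0$, put
$$u(x)=\prod_ju_j(x_j),\qquad \pi_u(x)=u(x)\mu(x)/Z.$$
For a partial tuple, the product runs over its slots. A subscript $-r$ or $-rj$ omits those slots. With $\bar u=\sum_ju_j$, the *loads* are
$$L_r=\mu(\bar u,u_{-r})/Z,\qquad L=\max_rL_r.$$

Multiplying each $u_j$ by a *price* $\lambda_j>0$ changes the loads but not $\pi_u$. For the determinantal weight and $u_j=\lambda_j\mathbf 1_{E_j}$, the set of items in $x\sim\pi_u$ follows the Partition-DPP, since each feasible set arises from $\prod_ik_i!$ tuples.

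## 3 Main Results

We first build the sampler for Partition-DPPs, then treat general matroids and the lower bound. Results 3.1–3.5 hold for every Lorentzian weight. Complete proofs are in the Appendix.

### 3.1 Partition-DPPs

> **Algorithm 1: Reinserting slot $r$**
>
> **Input:** a tuple $x$ with $\pi_u(x)>0$.
>
> 1. Set $\tau\leftarrow x_{-r}$.
> 2. Draw $(j,e)\in[k]\times[m]$ with probability proportional to $u_j(e)\mu(\tau,e)$.
> 3. If $j=r$, put $e$ in slot $r$ and **return** the tuple. Otherwise set $\tau_j\leftarrow e$ and go to step 2.

We call one execution of step 2 a *draw*. Let $P$ be the Markov chain that reinserts a uniformly random slot.

**Theorem 3.1.** *For every $u$, the chain $P$ is reversible for $\pi_u$, and its eigenvalues on mean-zero functions lie in $[0,1-1/k]$.*

*Proof (Sketch).* We remove the dependence of a function on the slots one at a time. Each removal minimizes squared error plus a Dirichlet energy. Property (L2) shows that the cost of a removal is at most the Dirichlet form of the corresponding reinsertion. ∎

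The bound is attained when $K=I$ and the slots are disjoint sets of size two. The prices control how long a step takes.

**Lemma 3.2.** *Started from $x\sim\pi_u$, the number $N_r$ of draws in Algorithm 1 satisfies $\mathbb EN_r=L_r$ and $\mathbb EN_r^2\le4kL^2$.*

To find good prices we anneal from a single tuple. For $x$ with $\pi_u(x)>0$, define
$$R_{ij}=\max_e\frac{u_j(e)\,\mu(x_{-i},e)}{u_i(x_i)\,\mu(x)}.\tag{2}$$
Call $x$ a *$D$-anchor* for $u$ if $R_{ij}\le D$ for all $i,j$. The next two lemmas make the running time independent of the kernel's entries.

**Lemma 3.3.** *Let $C_1,\dots,C_k\subseteq[m]$ have union $C$, and suppose $\mu$ is not identically zero on $C_1\times\dots\times C_k$. Given a tuple in $C^k$ of weight at least $(k!)^{-2}\max_{C^k}\mu$, we can deterministically find prices $\lambda$ and an $8k^6$-anchor for $(\lambda_j\mathbf 1_{C_j})_j$ in $O(k^2\log m)$ rounds. A round evaluates $\mu(x_{-i},e)$ for the current $x$, all $i$ and all $e\in C$, and uses $O(k^2|C|+k^4)$ further operations.*

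**Lemma 3.4.** *Let $x^*$ be a $D$-anchor for $u$, and put $\varepsilon_0=1/(k^2mD)$. Obtain $u_j^\varepsilon$ by multiplying every entry of $u_j$ except entry $x_j^*$ by $\varepsilon$, and write $\pi_\varepsilon=\pi_{u^\varepsilon}$. Then $L\le6$ for $u^{\varepsilon_0}$, and*
$$\pi_\varepsilon(x^*)\ge\tfrac13(\varepsilon_0/\varepsilon)^k\qquad(\varepsilon_0\le\varepsilon\le1).$$

A known gap and a tuple of known minimum probability allow exact sampling.

**Lemma 3.5.** *Suppose we know $x^*$ and $\Gamma=m^{O(k)}$ with $\pi_u(x^*)\ge1/\Gamma$. There is a procedure $\mathrm{Exact}(x)$ whose output has law $\pi_u$ for every $x$ in the support of $\pi_u$. If the law of $x$ is at most $3\pi_u$, then in expectation it uses $O(Lk^2\log m)$ draws, $O(1)$ further evaluations of $\mu$, and $\tilde O(k^3)$ other operations.*

The last ingredient avoids scanning all items at each draw.

**Lemma 3.6.** *For a part $\mathcal P$, we can compute a sketch $q,w\in\mathbb R_{\ge0}^{\mathcal P}$ with $\tilde O(|\mathcal P|k^2+k^5)$ expected operations and $\tilde O(|\mathcal P|k)$ expected kernel queries, such that:*

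1. *Always, $|\operatorname{supp}w|+\|q\|_1=O(k\log m)$ and $\|w\|_1\le8m$.*
2. *Always, $d_\tau(e)\le2q_e\sum_yw_yd_\tau(y)$ for all $e\in\mathcal P$ and $\tau\in[m]^{k-1}$.*
3. *$\mathbb Ew_y\le4$ for every $y$.*

> **Algorithm 2: Exact sampling from a Partition-DPP**
>
> **Input:** the kernel, the partition and the quotas.
>
> 1. Compute two independent sketches of each part. The second ones are used to implement draws.
> 2. Apply Lemma 3.3 to the supports of $w$ in the first sketches, obtaining $x^*$ and $\lambda$. Set $D=128mk^6$, $\varepsilon\leftarrow1/(k^2mD)$ and $x\leftarrow x^*$.
> 3. Repeat the following phase, with $u_j=\lambda_j\big((1-\varepsilon)\mathbf 1_{x_j^*}+\varepsilon\mathbf 1_{E_j}\big)$.
>    * (a) Obtain $y^0,\dots,y^\ell$ by independent calls to $\mathrm{Exact}(x)$, where $\ell=\Theta(\log m)$.
>    * (b) From each of $y^1,\dots,y^\ell$, run $n_0=20000k^2$ steps of $P$. Let $\hat L_i$ be the median, over these runs, of $k/n_0$ times the number of draws spent reinserting slot $i$.
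>    * (c) Double $\lambda_i$ for each $i$ with $\hat L_i\ge\frac12\max_j\hat L_j$.
>    * (d) Set $x\leftarrow y^0$. If $\varepsilon=1$, **return** the items of $x$. Otherwise set $\varepsilon\leftarrow\min\{1,(1+\frac1{11k})\varepsilon\}$.
>
> Each further sample is obtained by setting $x\leftarrow\mathrm{Exact}(x)$.

**Theorem 3.7 (Main theorem).** *For every positive semidefinite kernel and every partition constraint with nonzero partition function, the outputs of Algorithm 2 are independent exact samples from the Partition-DPP. In expectation, the first costs $\tilde O(mk^2+k^7)$ operations, including $\tilde O(mk+k^6)$ kernel queries. Each further sample costs $\tilde O(k^6)$ operations. The expectations include the randomness of preprocessing.*

*Proof (Sketch).* There are $O(k\log m)$ phases. Step (c) keeps the expected maximum load at $O(k)$, so a phase uses $\tilde O(k^3)$ draws. The sketches implement a draw in $\tilde O(k^3)$ expected operations. ∎

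For a direct comparison with [9], we record the counting version.

**Corollary 3.8.** *For $0<\xi<1$, the partition function can be estimated within relative error $\xi$, with probability at least $3/4$, in $\tilde O(mk^2+k^7/\xi^2)$ expected operations.*

### 3.2 General Matroid Constraints

**Theorem 3.9.** *Let $\mathcal M$ be a matroid on $[m]$, given by an independence oracle, with some base of positive determinant. A base $S$ can be sampled with probability exactly proportional to $\det(K_{S,S})$ using $\tilde O(m^7)$ expected operations and oracle calls.*

### 3.3 Kernel Queries

**Theorem 3.10.** *Let $k\ge2$ and $m\ge6k$. Every algorithm that samples exactly for all kernels, even with $p=1$, reads at least $m(k-1)/128$ entries in expectation on some $0/1$ kernel.*

## Conclusions and Future Work

Partition-DPPs with any number of parts can be sampled exactly at a cost nearly linear in the number of items and independent of the kernel's conditioning. Our bounds hold in expectation: the procedure Exact performs an exhaustive computation with exponentially small probability. We have not addressed finite precision or run experiments. Natural next steps are to remove the exhaustive computation, to lower the powers of $k$, and to obtain nearly linear dependence on $m$ for general matroids.

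## APPENDIX

### Query Barrier for Exact DPP Sampling

*Proof (of Theorem 3.10).* Let $a_1,\dots,a_k$ be orthonormal. For $e>k$, let $a_e=a_{c(e)}$, where the colors $c(e)$ are independent and uniform in $[k-1]$. Obtain $K^{(e)}$ from $K$ by replacing $a_e$ with a unit vector orthogonal to all other rows.

Under $K^{(e)}$ there are $k+1$ mutually orthogonal classes of identical vectors. A sample omits one class, chosen with probability inversely proportional to its size. Both $\{e\}$ and $\{k\}$ are singleton classes, so the sample contains $e$ with probability at least $1/2$.

Say that $e$ is *matched* when the algorithm reads an off-diagonal $1$ in row or column $e$. With the same coins, the runs on $K$ and $K^{(e)}$ agree until this happens. Hence $\Pr_K(e\text{ matched})\ge\frac12-\Pr_K(e\in S)$. The expected number of matched items $e>k$ is therefore at least $(m-k)/2-k\ge m/4$.

The run on $K^{(e)}$ does not depend on $c(e)$. So the first $h=\lfloor(k-1)/8\rfloor$ off-diagonal queries involving $e$ match it with probability at most $h/(k-1)\le1/8$. In expectation, at least $m/8$ items are thus involved in at least $h+1$ queries. Each query involves at most two items, so the expected number of queries is at least $m(h+1)/16\ge m(k-1)/128$. Some coloring attains this bound. ∎

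### Partition-DPPs: The Reinsertion Chain

Put $\langle f,g\rangle=\sum_xu(x)\mu(x)f(x)g(x)$, with norm $\|\cdot\|$. Let $\nabla_j^eg(\tau)$ be the change in $g$ when $\tau_j$ is replaced by $e$. For functions of $\tau=x_{-r}$ and for $j\ne r$, define
$$\begin{aligned}\mathcal E_{rj}(f,g)&=\tfrac12\sum_{\tau,e}u(\tau)u_j(e)\mu(\tau,e)\,\nabla_j^ef(\tau)\nabla_j^eg(\tau)\\&=-\sum_{\tau,e}u(\tau)u_j(e)\mu(\tau,e)\,f(\tau)\nabla_j^eg(\tau).\end{aligned}\tag{3}$$
The two expressions agree because the coefficient is symmetric in $\tau_j$ and $e$. Write $\mathcal E_r=\sum_{j\ne r}\mathcal E_{rj}$, and abbreviate $\mathcal E(g,g)$ to $\mathcal E(g)$.

For a function $\gamma$ of a partial tuple $\rho=(x_j)_{j\in J}$, define the vector
$$\mathcal D\gamma(\rho)=\sum_{j\in J}\sum_eu_j(e)\,\nabla_j^e\gamma(\rho)\,\mathbf 1_e.$$

**Lemma A.1.** *If $\nu$ is a symmetric nonnegative tensor of order $|J|+2$ and $h\in\mathbb R^m$, then*
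$$\sum_\rho u(\rho)\,\nu(h,\mathcal D\gamma(\rho),\rho)=0,\qquad\sum_\rho u(\rho)\,\nu(\mathcal D\gamma(\rho),\mathcal D\gamma(\rho),\rho)\ge0.$$

*Proof.* In the first sum, exchanging $\rho_j$ and $e$ negates the term indexed by $(\rho,j,e)$.

The second sum consists of terms $\nabla_j^e\gamma\,\nabla_l^{e'}\gamma$ with coefficients $u(\rho)u_j(e)u_l(e')\nu(e,e',\rho)\ge0$. If $j=l$, the coefficient is symmetric in $\rho_j,e,e'$. The three cyclic shifts contribute $\frac12\sum_{a<b}(\gamma_a-\gamma_b)^2$, where $\gamma_1,\gamma_2,\gamma_3$ are the three values involved. If $j\ne l$, the coefficient is invariant under $\rho_j\leftrightarrow e$ and $\rho_l\leftrightarrow e'$. The four resulting terms contribute $(\gamma_{00}-\gamma_{01}-\gamma_{10}+\gamma_{11})^2$, in terms of the four values involved. ∎

**Lemma A.2.** *If $\mu(h,u_{-r})=0$, then every function $b$ of $\tau=x_{-r}$ satisfies*
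$$2\sum_\tau u(\tau)\mu(h,\tau)b(\tau)+\sum_{j\ne r}\mu(h,h,u_{-rj})\le\mathcal E_r(b).$$

**Lemma A.3.** *Let $g$ be a function of $x$, and for each $r$ let $g_r$ be a function of $x_{-r}$. Then*
$$Z\operatorname{Var}_{\pi_u}(g)\le\sum_r\Phi_r,\qquad\text{where }\Phi_r=\|g-g_r\|^2+\mathcal E_r(g_r).$$

We prove both lemmas for strictly positive $u_j$ and strictly positive symmetric tensors satisfying (L2), allowing repeated items. This class is closed under fixing an argument to an item.

The stated versions follow by continuity. Indeed, replace $u_j$ by $u_j+\eta\mathbf 1$, and apply $I+\eta\mathbf 1\mathbf 1^T$ to each argument of $\mu$. This preserves (L2) and makes all entries positive. The hypothesis on $h$ is restored by subtracting a multiple of the new $u_r$. Since $Z>0$, that multiple tends to zero with $\eta$.

*Proof (of Lemma A.2).* We induct on $k$. For $k=1$ both sides vanish. Otherwise pick $s\ne r$ and let $B=\mu(\cdot,\cdot,u_{-rs})$. Consider the system
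$$\sum_eu_s(y)u_s(e)B(y,e)\big(\varphi(y)-\varphi(e)\big)=u_s(y)B(h,y),\qquad y\in[m].\tag{4}$$
Its matrix is the Laplacian of a connected graph, and its right sides sum to $B(h,u_s)=0$. So it has a solution $\varphi$, which we view as a function of $x_s$. Add a constant to $\varphi$ so that $v=\sum_eu_s(e)\varphi(e)\mathbf 1_e$ satisfies $B(v,u_s)=0$.

Multiplying (4) by $\varphi(y)$ and summing gives $B(h,v)=\mathcal E_{rs}(\varphi)$. Expanding (3) gives $B(v,v)\ge-\mathcal E_{rs}(\varphi)$. Since $B(h+v,u_s)=0$, inequality (1) yields
$$0\ge B(h+v,h+v)\ge B(h,h)+\mathcal E_{rs}(\varphi).\tag{5}$$

Put $h_y=h+\mathcal D\varphi(y)$. Equation (4) says that $B(h_y,y)=0$. Apply the induction hypothesis to $h_y$ with slot $s$ fixed to $y$, and sum with weights $u_s(y)$. By Lemma A.1, for $j\ne r,s$,
$$\sum_yu_s(y)\mu(h_y,h_y,y,u_{-rsj})\ge\mu(h,h,u_{-rj}).$$
Together with (3), this gives
$$2\sum_\tau u(\tau)\mu(h,\tau)b(\tau)-2\mathcal E_{rs}(b,\varphi)+\sum_{j\ne r,s}\mu(h,h,u_{-rj})\le\sum_{j\ne r,s}\mathcal E_{rj}(b).$$
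Finally, (5) gives $2\mathcal E_{rs}(b,\varphi)\le\mathcal E_{rs}(b)+\mathcal E_{rs}(\varphi)\le\mathcal E_{rs}(b)-B(h,h)$. Adding the last two inequalities completes the induction. ∎

*Proof (of Lemma A.3).* For $s=0,\dots,k$ we construct a function $f_s$ of $(x_{s+1},\dots,x_k)$ with
$$\|g-f_s\|^2+\sum_{r\le s}\mathcal E_r(f_s)\le\sum_{r\le s}\Phi_r.\tag{6}$$
Since $f_k$ is constant, this proves the lemma. Start with $f_0=g$.

Given $f=f_{s-1}$, let $\gamma$ minimize $\|f-\gamma\|^2+\mathcal E_s(\gamma)$ among functions of $\rho=(x_{s+1},\dots,x_k)$. Put
$$\alpha=f-\gamma,\quad\beta=g_s-\gamma,\quad v_\rho=\sum_eu_s(e)\alpha(e,\rho)\mathbf 1_e,\quad h_\rho=v_\rho+\mathcal D\gamma(\rho).$$
By (3), the first-order condition for $\gamma(\rho)$ is $\mu(u_1,\dots,u_{s-1},h_\rho,\rho)=0$. So Lemma A.2 applies to $\mu(\cdot,\rho)$ on slots $1,\dots,s$, with omitted slot $s$, vector $h_\rho$ and function $\beta(\cdot,\rho)$. Summing with weights $u(\rho)$ gives
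$$2\langle\alpha,\beta\rangle-2\mathcal E_s(\beta,\gamma)+\sum_{r<s}W_r\le\sum_{r<s}\mathcal E_{sr}(\beta)\le\mathcal E_s(\beta),$$
where
$$W_r=\sum_\rho u(\rho)\,\mu\big(h_\rho,h_\rho,\rho,(u_i)_{i<s,\,i\ne r}\big).$$

Expand $W_r$ into three terms.

* The term quadratic in $v_\rho$ is at least $-\mathcal E_{rs}(\alpha)\ge-\mathcal E_r(\alpha)$, because $ab\ge-\frac12(a-b)^2$.
* The cross term equals $-2\mathcal E_r(\alpha,\gamma)$, by (3).
* The term quadratic in $\mathcal D\gamma$ is nonnegative, by Lemma A.1.

Since $\alpha+\gamma=f$ and $\beta+\gamma=g_s$, we obtain
$$2\langle\alpha,\beta\rangle\le\mathcal E_s(g_s)-\mathcal E_s(\gamma)+\sum_{r<s}\big(\mathcal E_r(f)-\mathcal E_r(\gamma)\big).$$
Expanding $\|g-\gamma-\alpha-\beta\|^2\ge0$ also gives
$$\|g-\gamma\|^2\le\|g-f\|^2+\|g-g_s\|^2+2\langle\alpha,\beta\rangle.$$
These two inequalities and (6) for $s-1$ give (6) with $f_s=\gamma$. ∎

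*Proof (of Theorem 3.1 and Lemma 3.2).* Fix $r$. Put $M(\tau)=u(\tau)\mu(\bar u,\tau)$ and $\kappa(\tau)=u(\tau)\mu(u_r,\tau)$. Their sums are $L_rZ$ and $Z$.

Apply Lemma A.2 with $h=\bar u-L_ru_r$. Dropping nonnegative terms shows that $\mu(h,h,u_{-rj})\ge-2L_rL_jZ$. Hence, for every $b$,
$$2(M-L_r\kappa)^Tb\le\mathcal E_r(b)+2L_rZ\sum_{j\ne r}L_j.\tag{7}$$

Algorithm 1 walks on $\{\tau:M(\tau)>0\}$ and stops at $\tau$ with probability $\kappa(\tau)/M(\tau)$. Let $Q$ be its substochastic transition matrix, and put $\mathcal A=\operatorname{diag}(M)(I-Q)$. Then $\mathcal A$ is symmetric, and
$$b^T\mathcal Ab=\|b\|^2+\mathcal E_r(b),\qquad\mathcal A\mathbf 1=\kappa.$$
If $\kappa$ vanished on a connected component of the walk, large multiples of its indicator would violate (7). Thus $\mathcal A$ is positive definite and the walk stops almost surely.

*The gap.* Let $\Pi_r$ be the transition matrix of Algorithm 1, and put $(Jg)(\tau)=\sum_{x:\,x_{-r}=\tau}u(x)\mu(x)g(x)$. Conditioning on the first draw shows that $(\Pi_rg)(x)=g_r(x_{-r})$, where $g_r=\mathcal A^{-1}Jg$. Thus $\langle f,\Pi_rg\rangle=(Jf)^T\mathcal A^{-1}Jg$, so $\Pi_r$ is reversible and positive semidefinite. Moreover,
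$$\|g-g_r\|^2+\mathcal E_r(g_r)=\|g\|^2-2g_r^TJg+g_r^T\mathcal Ag_r=\langle g,(I-\Pi_r)g\rangle.$$
Extend these functions by zero outside their domains. Lemma A.3 gives $Z\operatorname{Var}_{\pi_u}(g)\le k\langle g,(I-P)g\rangle$, which proves Theorem 3.1.

*The number of draws.* The expected number of draws from $\tau$ is $b(\tau)$, where $b=(I-Q)^{-1}\mathbf 1=\mathcal A^{-1}M$. The starting law is $\kappa/Z$, so
$$\mathbb EN_r=\kappa^Tb/Z=\mathbf 1^TM/Z=L_r.$$
The expectation of $N_r(N_r+1)/2$ from $\tau$ is $((I-Q)^{-1}b)(\tau)$. Since $\kappa^T(I-Q)^{-1}=M^T$, we get $\mathbb EN_r^2\le2M^Tb/Z$. Now $M^Tb=b^T\mathcal Ab\ge\mathcal E_r(b)$, so (7) gives $M^Tb\le2L_rZ\sum_jL_j\le2kL^2Z$. ∎

### Partition-DPPs: Anchors

*Proof (of Lemma 3.4).* Let $z=\sum_iu_i(x_i^*)\mathbf 1_{x_i^*}$. Then $F(z)=u(x^*)\mu(x^*)$, and
$$u_j(e)\,\partial_e\log F(z)=\sum_i\frac{u_j(e)\mu(x^*_{-i},e)}{u_i(x_i^*)\mu(x^*)}\le kD.$$
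There are at most $km$ pairs $(j,e)$. By (L1),
$$F\Big(\sum_ju_j^{\varepsilon_0}\Big)\le F(z)\exp(\varepsilon_0k^2mD)\le3F(z).$$
On the other hand, multilinear expansion shows, for any slot vectors, that
$$F(\bar u)\ge Z+\tfrac12\sum_r\sum_{j\ne r}\mu(u_j,u_{-r}).$$
Thus at $\varepsilon_0$ we have $F(z)\le Z\le3F(z)$ and $L_rZ\le6F(z)\le6Z$. Raising $\varepsilon_0$ to $\varepsilon$ multiplies $Z$ by at most $(\varepsilon/\varepsilon_0)^k$ and leaves the weight of $x^*$ unchanged. ∎

Regard (2) as arc weights on $[k]$, with loops allowed. Call a cycle of length $l$ *improving* if the product of its arc weights is at least $\theta(l)=(8l^6)^l$.

**Lemma A.4.** *Take a shortest improving cycle. For each of its arcs $i\to j$, put an item attaining $R_{ij}$ into slot $j$. The resulting tuple $x'$ satisfies $\pi_u(x')\ge2\pi_u(x)$.*

*Proof.* Relabel the cycle as $1\to\dots\to l\to1$, with indices modulo $l$, and let $e_a$ attain $R_{a,a+1}$. Put
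$$N_{ab}=\left(\frac{u_{b+1}(e_b)\mu(x_{-a},e_b)}{u_a(x_a)\mu(x)}\right)^{1/2},\qquad\omega=\Big(\prod_aN_{aa}\Big)^{1/l}\ge\sqrt8\,l^3.$$
Choose positive $c_a$ with $c_{a+1}=c_aN_{aa}/\omega$. Rescale rows and columns by setting $\tilde N_{ab}=N_{ab}c_a/(\omega c_{b+1})$. Then $\tilde N_{aa}=1$.

For $a\ne b$, the cycle $b+1\to\dots\to a\to b+1$ has length $s=(a-b)\bmod l<l$, so it is not improving. Since $N_{ab}^2\le R_{a,b+1}$,
$$\tilde N_{ab}=\omega^{-s}N_{ab}N_{b+1,b+1}\cdots N_{a-1,a-1}\le(s/l)^{3s}\le8^{-\min(s,l-s)}.$$
The product here contains $s-1$ diagonal entries. For $s\ge l/2$, the last step uses $1+t\ge2^t$ on $[0,1]$. Each row therefore has off-diagonal sum at most $2/7$. Its *margin*, the diagonal entry minus this sum, is at least $1/2$.

We next need a four-item inequality. Restrict a form $B$ as in (L2) to a list of four items. The resulting matrix has zero diagonal and at most one positive eigenvalue, so its determinant is at most zero. Put $X^2=B_{12}B_{34}$, $Y^2=B_{13}B_{24}$ and $W^2=B_{14}B_{23}$, with $X,Y,W\ge0$. The determinant equals
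$$-(X+Y+W)(-X+Y+W)(X-Y+W)(X+Y-W).$$
Hence $|X-Y|\le W$.

Now replace $x_1,\dots,x_l$ by $e_1,\dots,e_l$, one at a time. After replacement $i$, recompute the entries $\tilde N_{ab}$ with $a,b>i$, evaluating $\mu$ at the new tuple and keeping all row and column factors. Apply the four-item inequality to $x_i,x_a,e_i,e_b$, with the other current items fixed. It shows that the new entries satisfy
$$|\tilde N'_{ab}-\tilde N_{ab}|\le\tilde N_{ai}\tilde N_{ib}/\tilde N_{ii}.$$
Row $i$ has positive margin, so the total change in row $a$ is at most $\tilde N_{ai}$. That entry also leaves the row. Margins therefore never decrease, and every pivot $\tilde N_{ii}$ is at least $1/2$.

The product of the squared pivots telescopes to $\omega^{-2l}\pi_u(x')/\pi_u(x)$. Hence $\pi_u(x')/\pi_u(x)\ge(\omega^2/4)^l\ge2$. ∎

*Proof (of Lemma 3.3).* We start with two observations.

First, $\theta(a)\theta(b)\le\theta(a+b)$. A shortest closed walk meeting its threshold is therefore a simple cycle. Dynamic programming over walks of length at most $k$ finds one in $O(k^4)$ operations.

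Second, suppose every cycle of length $l$ has product at most $\theta(l)\le(8k^6)^l$. Let $\lambda_i$ be the largest product of the numbers $R_{ab}/(8k^6)$ along a walk starting at $i$, including the empty walk. The maximum is attained on a simple path, and $R_{ij}\lambda_j/\lambda_i\le8k^6$. So $x$ is an $8k^6$-anchor after pricing, and Lemma 3.4 gives
$$\pi_u(x)\ge\tfrac13(8k^8m)^{-k}.\tag{8}$$

Begin with $u_j=\mathbf 1_C$ for all $j$. The given tuple has probability at least $m^{-O(k)}$. Thus $O(k\log m)$ applications of Lemma A.4 leave no improving cycle. We now change $u_s$ to $\mathbf 1_{C_s}$ for $s=1,\dots,k$, restoring this property each time.

If $x_s\in C_s$, the change cannot increase any arc weight, and we are done. Otherwise consider $u_s=\mathbf 1_{x_s}+t\mathbf 1_{C_s}$. There is no improving cycle for $t\le1$. Only arcs entering $s$ depend on $t$. Their weights are proportional to $t$, except that the loop is bounded below by $1<\theta(1)$.

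Let $t$ be the least value at which an improving cycle exists. There is such a value: otherwise (8) would hold for all $t$, while the weight of a positive tuple in $C_1\times\dots\times C_k$ grows without bound. To compute $t$, find for each length $l\le k$ the best closed walk that enters $s$ exactly once, and take the least $t$ at which one meets its threshold. The same dynamic program does this.

By continuity, no cycle exceeds its threshold at this $t$, so (8) holds. Apply Lemma A.4 once. The cycle passes through $s$. Its entering arc uses an item of $C_s$, because $\mu(x_{-i},x_s)=0$ for $i\ne s$ and the item $x_s$ gives the loop weight $1$.

Now set $u_s=\mathbf 1_{C_s}$. This conditions $\pi_u$ on an event containing the new tuple, so (8) still holds. Another $O(k\log m)$ applications of Lemma A.4 remove all improving cycles. After slot $k$, the second observation supplies the prices. ∎

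### Partition-DPPs: Exactness and Sketches

*Proof (of Lemma 3.5).* Write $\pi=\pi_u$, and put $\delta=m^{-3k}$ and $\eta=\delta m^{-k}/\Gamma$. Call $y$ *heavy* if $\pi(y)/\pi(x^*)\ge\delta m^{-k}$. This ratio is computable without $Z$. Each heavy tuple has probability at least $\eta$, and the other tuples have total probability at most $\delta$.

Choose an integer $t=O(k^2\log m)$ with $\exp(-t/k)\le\eta\delta$. For heavy $x$ and $y$, Theorem 3.1 gives
$$|P^t(x,y)-\pi(y)|\le\sqrt{\pi(y)/\pi(x)}\,\exp(-t/k)\le\delta\pi(y).$$
Define $\zeta(y)=(1-\delta)P^t(x,y)$ if both $x$ and $y$ are heavy, and $\zeta(y)=0$ otherwise. Then $\zeta\le\pi$. If $x$ is heavy, also $\sum_y\zeta(y)\ge(1-\delta)^3$.

The procedure is as follows. If $x$ is heavy, then with probability $1-\delta$ run $t$ steps of $P$, and return the endpoint if it is heavy. In all remaining cases, compute $\pi$ and $\zeta$ exhaustively, and return a sample proportional to $\pi-\zeta$. The probability of returning $y$ is $\zeta(y)+(\pi(y)-\zeta(y))=\pi(y)$.

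The exhaustive step forms each $\Pi_r$ by inverting $\mathcal A$, and then performs $t$ vector-matrix products. It needs $m^k$ evaluations of $\mu$ and $O((k^3+t)m^{3k})$ operations. If the law of $x$ is at most $3\pi$, this step occurs with probability at most $6\delta$. The law of the chain also remains at most $3\pi$, so Lemma 3.2 bounds the expected number of draws by $3tL$. ∎

*Proof (of Lemma 3.6).* Run the greedy algorithm on $\mathcal P$ for $r=\min\{k,\operatorname{rank}K_{\mathcal P,\mathcal P}\}$ steps, obtaining $S_0$. If $r=0$, take $q=w=0$. Otherwise put
$$\Psi(w)=\sum_{S\subseteq\mathcal P,\ |S|=r}\det(K_{S,S})\prod_{y\in S}w_y,\qquad\ell_e(w)=\partial_e\log\Psi(w).$$
Start with $w=\mathbf 1_{S_0}$. For each $e\in\mathcal P$ in turn, set $q_e=\min\{1,\ell_e(w)\}$, and with probability $q_e$ add $1/q_e$ to $w_e$.

*Properties 1 and 3.* At the end, $\mathbb Ew\le2\cdot\mathbf 1$. Since $\Psi$ is multiaffine, an addition multiplies it by $1+\ell_e/q_e\ge2$. Let $U$ count the additions. By (L1), Jensen's inequality and the greedy guarantee,
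$$\mathbb E\|q\|_1=\mathbb EU\le\log_2\frac{\Psi(2\cdot\mathbf 1)}{\Psi(\mathbf 1_{S_0})}\le\Lambda:=k\lceil\log_2(2mk^2)\rceil.$$
Restart as soon as $U+\|q\|_1>8\Lambda$ or $\|w\|_1>8m$. By Markov's inequality, a pass succeeds with probability at least $1/2$. Conditioning on success at most doubles $\mathbb Ew_y$.

*Property 2.* If $q_e=1$, then $w_e\ge1$ and the claim is immediate. Otherwise it suffices to check it when $e$ is processed, since $w$ only increases. Let $\Sigma=\sum_yw_ya_ya_y^T$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and let $\mathsf e_i$ denote the elementary symmetric polynomials. Then $\Psi=\mathsf e_r(\sigma)$ and $\ell_e=a_e^TGa_e$. Here $G$ has the eigenvectors of $\Sigma$ and the positive eigenvalues $\mathsf e_{r-1}(\sigma_{-i})/\mathsf e_r(\sigma)$.

If $r<k$, then $G=\Sigma^{-1}$ on the span of the part. Hence $a_ea_e^T\preceq\ell_e\Sigma$, which implies the claim.

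If $r=k$, put $\vartheta=\sum_{i\ge k}\sigma_i$. Every $k$-set of indices contains an index at least $k$, so $\mathsf e_k(\sigma_{-i})\le\vartheta\,\mathsf e_{k-1}(\sigma_{-i})$. Therefore
$$a_ea_e^T\preceq\ell_eG^{-1}\preceq\ell_e(\Sigma+\vartheta I).$$
The sum $T=\sum_yw_yd_\tau(y)$ is the trace of $\Sigma$ on the orthogonal complement of the rows in $\tau$. This space has codimension at most $k-1$. So $T\ge\vartheta$, and $T\ge v^T\Sigma v$ for each unit vector $v$ in it. Taking $v$ along the residual of $a_e$ gives $d_\tau(e)\le2\ell_eT$.

*Cost.* We have $\mathsf e_r(\sigma)G=\sum_{i=0}^{r-1}(-1)^i\mathsf e_{r-1-i}(\sigma)\Sigma^i$. With $C=\operatorname{supp}w$ and $W=\operatorname{diag}(w_C)$,
$$a_e^T\Sigma^ia_e=K_{e,C}(WK_{C,C})^{i-1}WK_{C,e}\qquad(i\ge1).$$
Newton's identities give the $\mathsf e_i(\sigma)$ from the traces of powers of $WK_{C,C}$. Thus $\ell_e=cK_{e,e}+K_{e,C}HK_{C,e}$, for a scalar $c$ and a matrix $H$ computable in $O(k|C|^3)$ operations. These are recomputed $O(k\log m)$ times per pass. Each item then costs $\tilde O(k^2)$ operations and $\tilde O(k)$ queries. ∎

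### Partition-DPPs: The Main Theorem

*Proof (of Theorem 3.7).*

**Initialization.** Let $C_j$ be the support of $w$ in the first sketch of $E_j$. Lemma 3.6 gives
$$\mu(\tau,e)\le16m\max_{y\in C_j}\mu(\tau,y)\qquad(e\in E_j).\tag{9}$$
Replacing the items of a feasible tuple one at a time shows that $\mu$ is not identically zero on $\prod_jC_j$. So Lemma 3.3 applies, with a greedy starting tuple. As $|C|=\tilde O(k^2)$, a round costs $\tilde O(k^5)$ operations: invert $k$ principal submatrices and compute each residual in $O(k^2)$. The total is $\tilde O(k^7)$, and only $K_{C,C}$ is read.

By (9), $x^*$ is a $D$-anchor for $(\lambda_j\mathbf 1_{E_j})_j$. Condition on the first sketches from now on. By Lemma 3.4, every phase may use Lemma 3.5 with $\Gamma=3\varepsilon_0^{-k}$. There are $O(k\log m)$ phases.

**Exactness and starting laws.** Given everything that precedes it, a call to Exact has output law $\pi_\varepsilon$, and this law does not depend on the prices. So the final outputs are independent and exact. For the same reason, $y^0$ is independent of the prices produced in its phase.

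Raising $\varepsilon$ to its next value $\varepsilon'$ multiplies each entry of each $u_j$ by a factor between $1$ and $1+\frac1{11k}$. A product of $k$ entries grows by at most $1.1$. Thus $L$ grows by a factor of at most $1.1$, and $\pi_\varepsilon\le1.1\pi_{\varepsilon'}$. Also $\pi_{\varepsilon_0}(x^*)\ge1/3$. At the start of every phase, the conditional law of $x$ given the prices is therefore at most $3\pi_\varepsilon$.

**Estimating loads.** Fix the prices, a slot $i$, and a stationary run $X_0,\dots,X_{n_0}$. Let $Y_t$ be $k$ times the number of draws in step $t$ if that step reinserts $i$, and zero otherwise. By Lemma 3.2, $\mathbb EY_t=L_i$ and $\mathbb EY_t^2\le4k^2L^2$.

The slot chosen at step $t$ is independent of $X_{t-1}$. It is also independent of $X_t$, because each $\Pi_r$ preserves $\pi_\varepsilon$. So $\mathbb E[Y_t\mid X_{t-1}]$ and $\mathbb E[Y_t\mid X_t]$ are the conditional means of $N_i$ given the start and the end of a reinsertion. Each has second moment at most $4kL^2$. The Markov property and Theorem 3.1 give
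$$|\operatorname{Cov}(Y_t,Y_{t+s})|\le4kL^2(1-1/k)^{s-1}\qquad(s\ge1).$$
The run average thus has variance at most $12k^2L^2/n_0$. It is within $L/20$ of $L_i$ with probability at least $3/4$. Taking $\ell$ to be a large enough multiple of $\log m$, all the medians have this accuracy with probability at least $0.9$.

**Controlling loads.** Put $H_{ij}=\mu(u_j,u_{-i})/Z$, so that $L_i=\sum_jH_{ij}$. We claim that
$$H_{ij}L_j\le2L_i.\tag{10}$$
This is clear for $i=j$. Otherwise let $B=\mu(\cdot,\cdot,u_{-ij})/Z$ and $h=u_i+\bar u/L_i$. Then $B(u_j,u_j)=H_{ij}$, $B(h,u_j)=2$ and $B(h,h)\ge2L_j/L_i$. So (10) follows from (1), the case $H_{ij}=0$ being trivial.

Let $I$ be the set of slots whose prices are doubled, and suppose the estimates are accurate. Then $L_j\ge0.4L$ for $j\in I$, and $L_i\le0.6L$ for $i\notin I$. By (10), $\sum_{j\in I}H_{ij}\le5k$ for every $i$.

Multiplying the prices by factors $c_j$ changes $H_{ij}$ to $H_{ij}c_j/c_i$. So the new load is at most $L_i/2+5k$ for $i\in I$, and at most $L_i+5k$ otherwise. Both bounds are at most $0.6L+5k$. Even with inaccurate estimates, the new maximum load is at most $2L$. Its conditional expectation is therefore at most $0.74L+5k$.

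Writing $L^{(t)}$ for the maximum load at the start of phase $t$, we obtain
$$L^{(1)}\le6,\qquad\mathbb EL^{(t+1)}\le1.1\big(0.74\,\mathbb EL^{(t)}+5k\big).$$
Hence $\mathbb EL\le30k$ in every phase and for the final prices. Each phase, and each further sample, uses $\tilde O(k^3)$ expected draws.

**Implementing a draw.** We must choose $(j,e)$ proportionally to $u_j(e)d_\tau(e)$. Let $(q^j,w^j)$ be the second sketch of $E_j$, and put $T_j=\sum_yw^j_yd_\tau(y)$. In one trial, choose among the following $2k$ options, proportionally to their masses.

* With mass $\lambda_j(1-\varepsilon)d_\tau(x_j^*)$, return $(j,x_j^*)$.
* With mass $2\lambda_j\varepsilon\|q^j\|_1T_j$, pick $e$ proportionally to $q^j_e$, and return $(j,e)$ with probability $d_\tau(e)/(2q_e^jT_j)$.

Repeat until a pair is returned. By property 2 of Lemma 3.6, the acceptance probabilities are valid, and the returned pair has exactly the required law for every value of the sketches. The trajectory of the algorithm is therefore independent of the second sketches.

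At a fixed state, the expected number of trials is the total mass divided by $\sum_{j,e}u_j(e)d_\tau(e)$. Properties 1 and 3 bound its average over the sketches by $O(k\log m)$.

Computing $K_{\tau,\tau}^{-1}$ and all $d_\tau(x_j^*)$ costs $O(k^3)$. A trial then costs $\tilde O(k^2)$ operations and $O(k)$ queries, using a binary tree for each $q^j$. To obtain the $T_j$, maintain
$$V_j=\sum_yw_y^jK_{\tau,y}K_{y,\tau},\qquad T_j=\sum_yw_y^jK_{y,y}-\operatorname{tr}(K_{\tau,\tau}^{-1}V_j).$$
Between consecutive draws of a run, at most one item of $\tau$ changes. Updating the corresponding row and column of every $V_j$ costs $\tilde O(k^3)$ operations and $\tilde O(k^2)$ queries. Initializing the $V_j$ costs $\tilde O(k^4)$ per run, and there are $\tilde O(k)$ runs before the first output.

A draw thus costs $\tilde O(k^3)$ expected operations and $\tilde O(k^2)$ expected queries. The first sample uses $\tilde O(k^4)$ expected draws, and each later one uses $\tilde O(k^3)$. The sketches add $\tilde O(mk^2+pk^5)$ operations and $\tilde O(mk)$ queries. Since $p\le k$, the theorem follows. ∎

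*Proof (of Corollary 3.8).* Let $\Delta(x)$ count the slots where $x$ differs from $x^*$, and put $Z_\varepsilon=\sum_{x\in\prod_jE_j}\varepsilon^{\Delta(x)}\mu(x)$. The partition function is $Z_1/\prod_ik_i!$.

The number $\mu(x^*)/Z_1$ is a product of $T=O(k\log m)$ factors. These are $\pi_{\varepsilon_0}(x^*)$ and the successive ratios $Z_\varepsilon/Z_{\varepsilon'}=\mathbb E_{\pi_{\varepsilon'}}(\varepsilon/\varepsilon')^\Delta$. Each factor is at least $1/3$ and is the mean of a $[0,1]$-valued function.

In the corresponding phase, average that function over a run of length $n_1$ from a fresh exact sample. Given the past, this average is unbiased. By Theorem 3.1, its relative variance is at most $18k/n_1$. The product of the averages is therefore unbiased, with relative variance at most $(1+18k/n_1)^T-1$. Take $n_1=O(kT/\xi^2)$ and apply Chebyshev's inequality. The extra runs use $\tilde O(k^4/\xi^2)$ expected draws. ∎

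### General Matroid Constraints

*Proof (of Theorem 3.9).* Let $k$ be the rank of $\mathcal M$, and add a copy $\bar e$ of each item $e$. Multiply the degree-$k$ determinantal polynomial on the original items by the basis generating polynomial of the dual matroid on the copies. By Theorem 2.2, this defines a Lorentzian weight of order $m$ on $2m$ items.

Use the $m$ slots $\{e,\bar e\}$. A tuple consists of a set $S$ of original items and the copies of $[m]\setminus S$. Its weight is $\det(K_{S,S})$ if $S$ is a base of $\mathcal M$, and zero otherwise.

Run Algorithm 2 on this weight without sketches, applying Lemma 3.3 to the full slots. A greedy $k$-set together with any dual base is a valid starting tuple. For a fixed partial tuple, the weights of all $2m$ completions can be computed with $O(m^3)$ operations and $O(m)$ oracle calls. Lemma 3.3 therefore costs $\tilde O(m^6)$.

The arguments for exactness and for the loads used only that the weight is Lorentzian. They give $\tilde O(m^4)$ expected draws, each costing $O(m^3)$. ∎
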